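# The Minimax Sample Complexity of $L_p$ Robust MDPs at Every Accuracy, and the Suboptimality of Plug-in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many calls to a generative model are needed to find an $\epsilon$-optimal policy in a discounted robust Markov decision process (RMDP) with $sa$-rectangular $L_p$ uncertainty sets, for every fixed $1<p<\infty$. The rate is sharp jointly in the numbers $S$ and $A$ of states and actions, the horizon $H$, the radius $\beta\le1/4$ and the accuracy $\epsilon$.

Earlier analyses plan in the ball centered at the empirical kernel. We prove that this plug-in approach can lose a polynomial factor, and that a one-line correction of the ball makes any accurate planner minimax optimal. For example, let $p=2$, $\beta=S^{-1/2}\le 1/H$ and $\epsilon\ge1$. Then the sample complexity is $\tilde\Theta(S^2AH^2/\epsilon^{5/3})$, while plug-in planning still fails with a constant times $S^2AH^2/\epsilon$ samples. In general, the rate depends on whether $p$ is an integer, and its exponent changes form at $p=(1+\sqrt3)/2$.

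## 1 Introduction

A policy trained in a simulator may behave poorly when the real dynamics differ slightly from the simulated ones. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) guard against this by scoring each policy on the worst kernel in a neighborhood of a nominal one. When the nominal kernel can only be sampled, the usual method is *plug-in planning*: center the neighborhood at the empirical kernel and solve the resulting RMDP.

Clavier, Le Pennec and Geist (2024) study model-based planning for $L_p$-balls inside the simplex. They state a sample complexity of $\tilde O(SAH^4/\epsilon^2)$ for every radius. For $\beta\lesssim1/(HS^{1/q})$ and $\epsilon\lesssim\sqrt H$, where $q$ is conjugate to $p$, they state $\tilde O(SAH^3/\epsilon^2)$. The optimal rate for larger radii and for larger $\epsilon$ is left open. We address both at once:

*What is the sample complexity at a given radius and accuracy, and does plug-in planning attain it?*

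The **first contribution** is a new empirical uncertainty set, built from falling factorials of the counts, and an upper bound for any accurate planner applied to it (Theorem 4.1). The bound is expressed through a function $N_\star$ defined in Section 3.3.

The **second contribution** is a proof that plug-in planning does not attain this bound (Proposition 4.2). For $p=2$ the loss can be as large as $H^{2/3}$, up to logarithms.

The **third contribution** is a lower bound with the same function $N_\star$, valid for all algorithms, including those that sample adaptively (Theorem 5.1).

## 2 Related Work

For non-robust MDPs the minimax rate is $\tilde\Theta(SAH^3/\epsilon^2)$. Azar et al. (2013) proved this for small $\epsilon$ by the total variance technique. Agarwal et al. (2020) reached $\epsilon\le\sqrt H$ by a leave-one-out construction. Li et al. (2020) and Zurek and Chen (2025, 2026) cover the whole range, the latter with unmodified plug-in planning. We use both techniques, and we bound the variance in terms of the error itself, in the spirit of Zurek and Chen.

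For RMDPs, the first bounds were quadratic in $S$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Shi et al. (2023) settled the total variation case $p=1$ for small $\epsilon$. Their rate is $SAH^2D/\epsilon^2$ with $D=\min\{H,1/\beta\}$, and we borrow their bound on the span of robust values. For average-reward total variation RMDPs, Yang, Chen and Chi (2026) identify a tolerance above which robustness can be ignored. A similar threshold appears here.

The closest works are Clavier, Le Pennec and Geist (2024) and Clavier, Shi et al. (2024). The reduction of the dual problem to two scalars comes from this line of work; see also Kumar et al. (2022). Table 1 compares the statements. Some of the earlier ones fall below our lower bound in part of their range, as Section 5.1 explains.

**Table 1.** Samples per state-action pair, without logarithms. Here $G=D\min\{1,\beta S^{1/q}\}$, and $B$ is given in Definition 3.2.

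| Reference | Stated bound | Scope |
|---|---|---|
| Clavier, Le Pennec, Geist | $H^4/\epsilon^2$ | all $\beta$ |
| Clavier, Le Pennec, Geist | $H^3/\epsilon^2$ | $\beta S^{1/q}\lesssim1/H$, $\epsilon\lesssim\sqrt H$ |
| Clavier, Shi et al. | $H^2D/\epsilon^2$ | leading term as $\epsilon\to0$ |
| This paper, upper and lower bounds | $H^2D(1+G)/\epsilon^2+B(\epsilon/H)$ | $\beta\le1/4$, $\epsilon\le H/\mathrm{polylog}$ |

Several tools come from the estimation of functionals of distributions.

- Falling-factorial estimates of power sums appear in Grassberger (1988) and in Acharya et al. (2017), who also find a distinction between integer and non-integer orders.
- Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011), and for large alphabets to Jiao et al. (2015) and Wu and Yang (2016).
- Perturbing coordinates in pairs is an idea of Paninski (2008).

## 3 Preliminaries

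Fix $1<p<\infty$ and $q=p/(p-1)$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$. We write $\mathrm{sp}(V)=\max V-\min V$ and $PV=\sum_iP_iV_i$. The total variation distance is denoted by $\mathrm{TV}$.

### 3.1 Robust Markov Decision Process

There are $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, a discount factor $\gamma$ with $H=1/(1-\gamma)$, and a radius $\beta\in(0,1]$. For a distribution $P$ on the states, let
$$\mathcal U(P)=\{Q\text{ a distribution}:\|Q-P\|_p\le\beta\},\qquad\kappa(P,V)=\min_{Q\in\mathcal U(P)}QV .$$
Given nominal rows $P_{s,a}$, the robust value $V^\pi$ of a stationary, possibly randomized, policy is its smallest value over kernels in $\prod_{s,a}\mathcal U(P_{s,a})$. The optimal value $V^*$ is the fixed point of the monotone $\gamma$-contraction
$$\mathcal TV(s)=\max_a\{r(s,a)+\gamma\kappa(P_{s,a},V)\}.$$
The analogous statements hold for a fixed policy and for any product of compact sets of distributions (Iyengar, 2005).

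We also need balls around a box. For $0\le u\le P$, let
$$\mathcal U(u,P)=\{Q\text{ a distribution}:\|(u-Q)_+\|_p^p+\|(Q-P)_+\|_p^p\le\beta^p\},$$
so that $\mathcal U(P,P)=\mathcal U(P)$. For $\alpha\in\mathbb R^S$ and $\lambda\ge0$, put
$$T_i=(|\alpha_i|/\lambda)^{q-1},\qquad f_{\alpha_i}(v)=\int_0^v\min\{\alpha_i,\lambda s^{p-1}\}\,ds,$$
$$F_{u,P}(\alpha,\lambda)=\sum_{\alpha_i\le0}\alpha_iP_i+\sum_{\alpha_i>0}f_{\alpha_i}(u_i),\qquad R(\alpha,\lambda)=\frac{\lambda\beta^p}p+\frac1q\sum_{\alpha_i<0}|\alpha_i|T_i,$$
with $T_i=\infty$ when $\lambda=0$. Finally, set
$$D=\min\{H,1/\beta\},\qquad m=\min\{1,\beta S^{1/q}\},\qquad K=\min\{S,\beta^{-q}\},\qquad G=mD .$$
Here $2D$ bounds the span of $V^*$, and $m$ bounds the mass that the adversary can move.

**Lemma 3.1 (Duality).** *For every $W\in\mathbb R^S$,*
$$\min_{Q\in\mathcal U(u,P)}QW=\max_{\omega\in\mathbb R,\ \lambda\ge0}\{\omega+F_{u,P}(W-\omega,\lambda)-R(W-\omega,\lambda)\}.$$
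*Let $Q,\omega,\lambda$ be optimal, $\alpha=W-\omega$ and $Z=\mathrm{TV}(Q,P)$.*

1. *We have $\omega\in[\min W,\max W]$, $\ \lambda\beta^p\le Z\,\mathrm{sp}(W)$ and $\sum_{\alpha_i>0}\min\{u_i,T_i\}\le m$.*
2. *If $u=P$ and $\lambda>0$, then $Q_i=P_i-\min\{P_i,T_i\}$ when $\alpha_i>0$, and $Q_i=P_i+T_i$ otherwise. Moreover $\beta/2\le Z\le m$.*

### 3.2 Generative Model Framework

A call to the generative model at $(s,a)$ returns an independent draw from $P_{s,a}$. For the upper bound we make $N$ calls per pair and write $\hat P_{s,a}$ for the empirical frequencies. Plug-in planning solves the RMDP with sets $\mathcal U(\hat P_{s,a})$.

Let $\mathcal N(\epsilon)$ be the least total number of calls, possibly adaptive, with which some algorithm returns a stationary $\hat\pi$ satisfying $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $3/4$ on every instance.

### 3.3 The Rate

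We use the accuracy per step $\Delta\in(0,1]$, which stands for $\epsilon/H$.

**Definition 3.2.** A tuple $(z,Z,t,\eta)$ of positive numbers is *admissible* if
$$z\le\min\{Z,St\},\qquad\beta/2\le Z\le m,\qquad Zt^{p-1}\le\beta^p,\qquad\eta\le1,\tag{1}$$
and at least one of the following holds:
$$\text{(a)}\ \ \eta\,(z/Z)^{p-1}\ge\Delta;\qquad\qquad\text{(b)}\ \ p\notin\mathbb N\text{ and }\eta=1 .$$
Its *gap* is $D\beta^{-p}zZt^{p-1}\eta^2$. Let $B(\Delta)$ be the maximum of $1/(t\eta^2)$ over admissible tuples with gap at least $\Delta$, or $0$ if there are none. Set
$$N_\star(\Delta)=\frac{D(1+G)}{\Delta^2}+B(\Delta).$$

A tuple describes a row from which the adversary removes mass $Z$. Part of this mass, $z$, comes from atoms of size $t$ that are known to relative precision $\eta$. After taking logarithms, each of the cases (a) and (b) is a linear program in four variables.

**Proposition 3.3.** *If $\Delta>G$, then $B(\Delta)=0$. If $\Delta\le\min\{1,G\}$, the following hold.*

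1. *$K/m\le B(\Delta)\le SD/\Delta$.*
2. *$B(\Delta')\le B(\Delta)\le(\Delta'/\Delta)^CB(\Delta')$ for $\Delta\le\Delta'\le\min\{1,G\}$.*
3. *If $\beta S^{1/q}\le1$, then*
$$B(\Delta)\asymp\frac{SD}\Delta\left[(1+G\Delta)^{-\vartheta}+\mathbf 1_{p\notin\mathbb N}\Big(\frac\Delta G\Big)^{1/q}\right],\qquad\vartheta=\begin{cases}\frac{p-1}{2-p},&p\le\frac{1+\sqrt3}2,\\[3pt]\frac p{p+1},&p\ge\frac{1+\sqrt3}2.\end{cases}$$

## 4 Sample Complexity with Corrected $L_p$-balls

For an integer $n\ge0$, let $[n]_p=\Gamma(n+1)/\Gamma(n+1-p)$ if $n>p-1$, and $[n]_p=0$ otherwise. For example, $[n]_2=n(n-1)$. For a row with counts $n_i=N\hat P_i$, define
$$\check P_i=\frac{[n_i]_p^{1/p}}N,\qquad\hat{\mathcal U}=\mathcal U(\check P,\hat P).\tag{2}$$
If $N<K/m$, make no correction and put $\check P=\hat P$. We write $\hat\kappa,\hat{\mathcal T},\hat V^\pi,\hat V^*$ for the objects of the RMDP with these sets.

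**Theorem 4.1.** *Let $\Delta\in(0,1]$, $\delta\in(0,1)$ and $\ell=C_0\log(2SAHN/\delta)$, where $C_0$ is a large constant depending on $p$. Suppose that $N\ge\ell\,N_\star(\Delta)$. Then, with probability at least $1-\delta$, every policy $\hat\pi$ with $\|\hat V^*-\hat V^{\hat\pi}\|_\infty\le\epsilon_{\rm opt}$ satisfies*
$$\|V^*-V^{\hat\pi}\|_\infty\le C\ell^{p+2}H\Delta+2H\epsilon_{\rm opt}.$$

The correction cannot be omitted.

**Proposition 4.2.** *Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$, $\beta\le1/4$ and $\epsilon\le H/8$. There is an instance with the following property. Whenever*
$$CK/m\le N\le c\min\{K^2/m,\ KHD/\epsilon\},$$
*with probability at least $3/4$ no optimal policy of the plug-in RMDP is $\epsilon$-optimal.*

### 4.1 Discussion

The sets (2) are convex sets of distributions. Robust value iteration therefore converges at rate $\gamma$, and by Lemma 3.1 each update is a concave problem in two variables.

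Take $p=2$, $\beta=S^{-1/2}$, $S\ge H^2$ and $1\le\epsilon\le H/8$, with $H$ large. Then $m=1$, $K=S$ and $G=D=H$. Theorem 4.1 needs $\tilde O(SH^2/\epsilon^{5/3})$ samples per pair, whereas plug-in planning fails with $cSH^2/\epsilon$. At $\epsilon\asymp H$ these quantities are $SH^{1/3}$ and $SH$. This contrasts with non-robust MDPs, where plug-in planning is optimal at every accuracy.

### 4.2 Sketch of Proof

Removing a fraction $\phi$ of atom $i$ costs the adversary $\phi^pP_i^p$. Plug-in planning charges $\phi^p\hat P_i^p$, which is too much on average, so the learner is too optimistic. The charge $\phi^p\check P_i^p$ is unbiased under Poisson sampling when $p$ is an integer, and nearly so otherwise. This controls overestimation.

The corrected adversary can, however, exploit the noise, and may underestimate one Bellman update by much more than $\Delta$. We therefore evaluate it at $\Psi(V^*)$, where $\Psi$ is convex, is close to the identity, and has polylogarithmically many kinks. The kinks lie at dyadic distances above the dyadic order statistics of $V^*$. We prove
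$$\hat\kappa(\Psi(V^*))\ge\Psi(\kappa(V^*))-\tilde O(\Delta).$$
The convexity of $\Psi$ pays for every group of atoms except those that form an admissible tuple. Those groups are harmless because $N\ge\ell B(\Delta)$. Hence $\Psi(V^*)$ is nearly a subsolution of the empirical Bellman equation. The full proof is in Appendix B.

## 5 Minimax Optimality

In this section and in Appendix C, we assume $S\ge4$, $A\ge2$, $\gamma\ge1/2$ and $\beta\le1/4$.

**Theorem 5.1.** *Let $\Delta\in(0,1]$. For every algorithm that makes at most $cSA\,N_\star(\Delta)$ calls, there is an instance on which, with probability greater than $1/4$,*
$$\|V^*-V^{\hat\pi}\|_\infty\ge cH\Delta/\log^CS .$$

**Corollary 5.2.** *There is a factor $\Lambda$, polylogarithmic in $S,A,H,1/\epsilon$, such that for all $\epsilon\le H/\Lambda$,*
$$c\,SA\,N_\star\Big(\frac{\Lambda\epsilon}H\Big)\le\mathcal N(\epsilon)\le\Lambda\,SA\,N_\star\Big(\frac\epsilon{\Lambda H}\Big).$$
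*In particular $\mathcal N(\epsilon)=\tilde\Theta(SA\,N_\star(\epsilon/H))$, unless $\epsilon/H$ is within a factor $\Lambda$ of the point $G$, where $N_\star$ jumps.*

The corollary follows from the two theorems and Proposition 3.3(1–2).

### 5.1 Discussion

In the small-radius regime $\beta S^{1/q}\le1/H$, the rate per pair is
$$\frac{H^3}{\epsilon^2}+\frac{SH^2}\epsilon\,\mathbf 1\{\epsilon\le mH^2\}.$$
So, up to logarithms, the rate $H^3/\epsilon^2$ of Clavier, Le Pennec and Geist is attainable exactly when $\epsilon\lesssim H/S$ or $\epsilon\gtrsim mH^2$.

For $p>1$, neither of their two bounds can hold on the whole stated range of $\epsilon$. Their $H^4$ proof discards a term of order $1/N$ that grows with $S$. Their $H^3$ proof uses the same perturbation set in the true and empirical models, although this set depends on the unknown kernel through the positivity constraint. Theorem 5.1 also shows that the leading term $H^2D/\epsilon^2$ stated by Clavier, Shi et al. needs the factor $1+G$. None of these remarks concerns $p=1$.

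### 5.2 Sketch of Proof

We reduce policy learning to distinguishing two priors on a single row, whose worst-case expectations differ by about $\Delta$. The row has about $z/t$ atoms of size $t(1+\eta u_i)$. The two laws of $u_i$ share logarithmically many moments, so about $1/(t\eta^2)$ samples cannot tell them apart.

The dual objective nevertheless separates the priors, because $f_\alpha$ is not a polynomial. It is singular at the point where the adversary stops removing a whole atom, which gives case (a). For non-integer $p$ it is also singular at zero, which gives case (b). The inequality in (a) ensures that the chain returns to such rows quickly enough for the gap to be multiplied by $H$.

## 6 Conclusion

For $sa$-rectangular $L_p$-balls with $1<p<\infty$, a single function $N_\star$ describes the minimax sample complexity across radii and accuracies. A corrected ball attains it, while the ball around the empirical kernel does not. We have not optimized the logarithmic factors or the dependence of the constants on $p$. The case $p=\infty$ and $s$-rectangular sets are not treated here.

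## References

- J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- P. Clavier, E. Le Pennec, M. Geist. Towards minimax optimality of model-based robust reinforcement learning. *UAI*, 2024. arXiv:2302.05372.
- P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. *NeurIPS*, 2024.
- P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Phys. Lett. A*, 1988.
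- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- N. Kumar, K. Levy, K. Wang, S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. Preprint, 2022.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- K. Panaganti, D. Kalathil. Sample complexity of robust reinforcement learning with a generative model. *AISTATS*, 2022.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
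- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- W. Yang, L. Zhang, Z. Zhang. Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Ann. Statist.*, 2022.
- Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.
- M. Zurek, Y. Chen. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. *ALT*, 2025.
- M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Appendix A: Overview and Useful Inequalities

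This appendix proves the preliminary statements. Appendix B proves Theorem 4.1. Appendix C proves Theorem 5.1 and Proposition 4.2.

### A.1 Mass, variance and span

Note that $\beta^p=m(m/K)^{p-1}$, and that either $m=1$ or $K=S$. By Hölder's inequality, every $Q\in\mathcal U(P)$ has $\mathrm{TV}(Q,P)\le m$. Hence, for every $v\in[\min V,\max V]$,
$$0\le PV-\kappa(P,V)\le m\,\mathrm{sp}(V),\qquad P(V-v)^2\le Q(V-v)^2+m\,\mathrm{sp}(V)^2.\tag{3}$$

Mixing $P$ with weight $\beta/2$ on a minimizer of $V$ stays in $\mathcal U(P)$. So $\kappa(P,V)\le\min V+(1-\beta/2)\mathrm{sp}(V)$. The Bellman equation then gives $\mathrm{sp}(V^*)\le1+\gamma(1-\beta/2)\mathrm{sp}(V^*)$. The same applies to $\hat V^*$, since $\hat{\mathcal U}\supseteq\mathcal U(\hat P)$. Thus
$$\mathrm{sp}(V^*),\ \mathrm{sp}(\hat V^*)\le2D.\tag{4}$$

### A.2 Proof of Lemma 3.1

The point $Q=P$ strictly satisfies the only non-affine constraint, so strong duality holds with attainment. The Lagrangian, over $Q\ge0$, is
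$$\omega+\sum_i\alpha_iQ_i+\frac\lambda p\Big(\|(u-Q)_+\|_p^p+\|(Q-P)_+\|_p^p-\beta^p\Big).$$
For $\lambda>0$, its minimizers are

- $Q_i=u_i-\min\{u_i,T_i\}$ if $\alpha_i>0$;
- $Q_i=P_i+T_i$ if $\alpha_i<0$;
- any $Q_i\in[u_i,P_i]$ if $\alpha_i=0$.

Substitution gives the formula, which also holds at $\lambda=0$.

Suppose the optimal $\lambda$ is positive. Then the constraint is tight, so $Q\ne P$. Hence $\alpha$ has both a negative and a nonnegative coordinate, which locates $\omega$. Since $\lambda T_i^{p-1}=|\alpha_i|$, tightness gives
$$\lambda\beta^p\le\sum_i\alpha_i(P_i-Q_i)\le Z\,\mathrm{sp}(W).$$
It also gives $\beta\le\|Q-P\|_1=2Z$.

If $\lambda=0$, then $\omega=\min W$ and $Q$ vanishes where $\alpha_i>0$. In both cases, $\sum_{\alpha_i>0}\min\{u_i,T_i\}\le\|(u-Q)_+\|_1\le m$. ∎

### A.3 Falling factorials

**Lemma A.1.** *We have $(n-p)_+^p\le[n]_p\le n^p$. If $X$ is Poisson with mean $\mu$, then*
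$$0\le\mathbb E[X]_p-\mu^p\le C\,\mathbf 1_{p\notin\mathbb N}\min\{1,\mu\}.$$

*Proof.* We have $[n-1]_p=(1-p/n)_+[n]_p$ and $[n]_p/n^p\to1$. For $n>p$, Bernoulli's inequality gives
$$\Big(\frac{n-p}{n+1-p}\Big)^p\le1-\frac pn\le\Big(1-\frac1n\Big)^p.$$
So, for $n>p-1$, the ratio $[n]_p/n^p$ increases to $1$ and the ratio $[n]_p/(n+1-p)^p$ decreases to $1$. This proves the first claim.

Let $U(\mu)=\mathbb E[X]_p$. Then
$$\mu U'(\mu)=\mathbb E\,X([X]_p-[X-1]_p)=pU(\mu)-\mathbb E(p-X)_+[X]_p.$$
The last expectation equals $c_p\mu^{\lfloor p\rfloor}e^{-\mu}$, where $c_p\ge0$ vanishes for integer $p$. Since $U(\mu)/\mu^p\to1$ at infinity,
$$U(\mu)-\mu^p=c_p\,\mu^p\int_\mu^\infty s^{\lfloor p\rfloor-p-1}e^{-s}\,ds.$$
Conclude with $s^{\lfloor p\rfloor}e^{-s}\le C\min\{1,s\}$. ∎

In particular $0\le\hat P_i-\check P_i\le\min\{\hat P_i,p/N\}$. The correction is made only when $N\ge K/m$, so in all cases
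$$\mathrm{TV}(Q,\hat P)\le(1+p)m\qquad\text{for }Q\in\hat{\mathcal U}.\tag{5}$$

### A.4 Proof of Proposition 3.3

By (1), the gap is at most $Dz\eta^2\le\min\{G,DSt\eta^2\}$. The tuple $(m,m,m/K,1)$ is admissible and has gap $G$. This proves the first assertion and item 1.

For item 2, monotonicity is immediate. The two linear programs have constraint matrices depending only on $p$. They are feasible and bounded for $\Delta\le\min\{1,G\}$, with (b) considered only for $p\notin\mathbb N$. By duality, each value is a minimum of finitely many linear functions of the right-hand side, with coefficients depending only on $p$. It is therefore $C$-Lipschitz in $\log\Delta$.

For item 3, write
$$Z=m\zeta,\qquad z=\rho Z,\qquad t=\theta m/S,\qquad X=G\Delta,\qquad \frac1{t\eta^2}=\frac{SD}\Delta\,y.$$
The constraints (1) give $\rho,\zeta\le1$, $\rho\zeta\le\theta$ and $\zeta\theta^{p-1}\le1$. The gap condition reads $y\le\rho\zeta^2\theta^{p-2}$. Hence
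$$y\le\min\{1,\ \theta^{p-1},\ \theta^p/\rho\}.$$

In case (b), $y=\Delta/(G\theta)$, so $y\le y_0:=(\Delta/G)^{1/q}$. Equality holds at $\zeta=1$, $\rho=\theta=(\Delta/G)^{1/p}$.

Condition (a) reads $\theta yX\le\rho^{2p-2}$. If $X\le1$, then $y=1$ is attained at $\rho=\zeta=\theta=1$, $\eta^2=\Delta/G$. Now let $X>1$.

* **Case $2p(p-1)\ge1$.** Here $y\le\theta^p/\rho\le(yX)^{-p}$, so $y\le X^{-p/(p+1)}$. Equality holds at $\rho=1$, $\zeta=\theta=X^{-1/(p+1)}$, $\eta=\Delta$. This tuple has $Z\ge m/G\ge\beta$.
* **Case $2p(p-1)<1$.** Inserting $\rho\le\theta^p/y$ gives $\theta^{1-2p(p-1)}y^{2p-1}X\le1$. With $\theta\ge y^{q-1}$, we obtain $y\le y_1:=X^{-1/(q-2)}=X^{-(p-1)/(2-p)}$. If $\Delta\le y_1$, equality holds at $\zeta=1$, $\rho=\theta=y_1^{q-1}$, $\eta=\Delta/y_1$. If $\Delta>y_1$, then $G/\Delta=X/\Delta^2<y_1^{-q}$. So $y_0>y_1$, and case (b) dominates.

Finally, $2p(p-1)=1$ exactly at $p=(1+\sqrt3)/2$. ∎

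## Appendix B: The Upper Bound

Put $x=\ell/N$. The hypothesis of Theorem 4.1 gives
$$Dx\le\Delta^2,\qquad D\sqrt{mx}\le\Delta.\tag{6}$$
When $\Delta\le G$, it also gives $x<1/B(\Delta)\le m/K$. In that case the correction is active and
$$\sum_i\min\{P_i,x\}\le\min\{m,Sx\},\qquad mx^{p-1}\le\beta^p,\qquad x\le m,\tag{7}$$
$$\text{every admissible tuple with }t\eta^2=x\text{ has gap less than }\Delta.\tag{8}$$

Until Section B.4 we fix one row $P$. We write $\kappa(V)=\kappa(P,V)$, $F=F_{P,P}$ and $\hat F=F_{\check P,\hat P}$.

"With high probability" means with probability at least $1-(2SN)^Ce^{-\ell}$. The symbol $\mathbb E$ refers to independent counts $n_i\sim\mathrm{Poisson}(NP_i)$. Conditioning these counts on $\sum_in_i=N$, an event of probability at least $1/(e\sqrt N)$, gives the true multinomial counts. So high-probability statements transfer from the Poisson model to the true one.

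In either model, each of the inequalities
$$\hat P_i\le P_i+\sqrt{2P_ix}+x,\qquad\check P_i\ge P_i/2-2x\tag{9}$$
fails with probability at most $e^{-\ell}$, by the Bernstein and Chernoff bounds.

### B.1 Bias and concentration of the dual objective

In this subsection $\Delta\le G$.

**Lemma B.1 (Bias).** *Fix a coordinate, drop its index, and let $\alpha,\lambda>0$. Put*
$$z=\min\{P,T\},\qquad t=\max\{z,x\},\qquad\sigma=\sqrt{tx},\qquad\alpha'=\max\{\alpha,\lambda(z+4\sigma)^{p-1}\}.$$
*Then:*

1. *$\mathbb Ef_\alpha(\check P)\le f_\alpha(P)+C\,\mathbf 1_{p\notin\mathbb N}\,\lambda x^{p-1}\min\{P,x\}$.*
2. *$\mathbb Ef_\alpha(\check P)\ge f_\alpha(P)-p\lambda z^{p-1}\min\{P,1/N\}$.*
3. *$\alpha'-\alpha\le C\lambda t^{p-2}\sigma$ and $\mathbb Ef_{\alpha'}(\check P)\ge f_\alpha(P)-C\lambda t^pe^{-\ell/2}$.*

*Proof.* (1) We have $f_\alpha(v)=\min_{\phi\in[0,1]}\{\alpha(1-\phi)v+\lambda\phi^pv^p/p\}$. At $v=\check P$, use the $\phi$ that is optimal for $v=P$. Then apply $\mathbb E\check P\le P$ and Lemma A.1.

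(2) The function $f_\alpha$ is convex with $f_\alpha'(P)=\lambda z^{p-1}$, and $P-\mathbb E\check P\le\min\{P,p/N\}$.

(3) Either $z=t\ge\sigma$, or $z<t=\sigma=x$. Use the mean value theorem in the first case, and rescale by $x$ in the second. In both cases,
$$(z+4\sigma)^{p-1}-z^{p-1}\le Ct^{p-2}\sigma,\qquad\int_z^{z+\sigma}(s^{p-1}-z^{p-1})\,ds\ge ct^{p-1}x.\tag{10}$$
The first inequality bounds $\alpha'-\alpha$, since $\alpha\ge\lambda z^{p-1}$.

Suppose that $P\le z+\sigma$, so $P\le2t$. By (9), $\check P\le z+4\sigma$ except with probability $e^{-\ell}$. On this event $f_{\alpha'}(\check P)=\lambda\check P^p/p$. By Cauchy–Schwarz and $\mathbb E\hat P^{2p}\le Ct^{2p}$, the exceptional event contributes at most $Ct^pe^{-\ell/2}$ to $\mathbb E\check P^p$. The claim follows from $\lambda\mathbb E\check P^p/p\ge\lambda P^p/p\ge f_\alpha(P)$.

Suppose that $P>z+\sigma$. Then $\alpha=\lambda z^{p-1}$, and (10) gives $f_{\alpha'}(P)-f_\alpha(P)\ge c\lambda t^{p-1}\ell/N$. Item 2, applied to $\alpha'$, loses at most $p\alpha'/N\le p\lambda(5t)^{p-1}/N$. The gain exceeds the loss when $C_0$ is large. ∎

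**Lemma B.2 (Concentration).** *Fix $\lambda\ge0$ and $\alpha$ with $\|\alpha\|_\infty\le5D$ and $\sum_{\alpha_i>0}\min\{P_i,T_i\}\le9m$. With high probability,*
$$|\hat F(\alpha,\lambda)-\mathbb E\hat F(\alpha,\lambda)|\le C\sqrt{x\operatorname{Var}_P(\alpha)}+C\Delta .$$

*Proof.* Write $\hat F=\hat P\alpha-\sum_{\alpha_i>0}(X_i+Y_i)$, where
$$X_i=\alpha_i(\hat P_i-\check P_i),\qquad Y_i=\int_0^{\check P_i}(\alpha_i-\lambda s^{p-1})_+\,ds.$$
Bernstein's inequality in the multinomial model controls $\hat P\alpha$. We treat the other terms in the Poisson model.

The $X_i$ lie in $[0,CD/N]$, and their means sum to at most $CDm$ by (7). By Bernstein's inequality, their sum deviates from its mean by at most $CD\sqrt{mx}$.

If $P_i\ge2T_i+4x$, then by (9) $Y_i$ equals its maximal value, which is at most $CD$, except with probability $e^{-\ell}$. With high probability these coordinates contribute at most $CDSe^{-\ell}$ to the deviation.

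The remaining coordinates satisfy $P_i\le2\min\{P_i,T_i\}+4\min\{P_i,x\}$, so their total mass is at most $Cm$. Each $Y_i$ is $L$-Lipschitz in $n_i$ with $L=CD/N$. Symmetrization with an independent copy $n_i'$ gives
$$\mathbb Ee^{\theta(Y_i-\mathbb EY_i)}\le\mathbb E\cosh(\theta L(n_i-n_i'))=\exp\{2NP_i(\cosh\theta L-1)\}.$$
By Chernoff's bound, their sum deviates by at most $CL(\sqrt{Nm\ell}+\ell)\le CD\sqrt{mx}$. Conclude with (6). ∎

### B.2 Overestimation

**Lemma B.3.** *For a fixed $V$ with $\mathrm{sp}(V)\le3D$, with high probability,*
$$\hat\kappa(V)\le\kappa(V)+C\sqrt{x\operatorname{Var}_P(V)}+C\Delta.$$

*Proof.* If $\Delta>G$, combine $\hat\kappa(V)\le\hat PV$, Bernstein's inequality and (3).

Let $\Delta\le G$, and let $(\omega,\lambda)$ be optimal for $\hat\kappa(V)$. By Lemma 3.1,
$$\hat\kappa(V)-\kappa(V)\le(\hat F-F)(V-\omega,\lambda).$$
By Lemma 3.1(1), (5) and (7), we have $\lambda\le CDm\beta^{-p}\le CDN^{p-1}$. By (9),
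$$\sum_{\alpha_i>0}\min\{P_i,T_i\}\le2\sum_{\alpha_i>0}\min\{\check P_i,T_i\}+4\sum_i\min\{P_i,x\}\le6m.$$

Round $\omega$ and $\lambda$ up to multiples of $D/N$. The sum on the left does not increase. The bound on $\lambda$ persists, because $m\beta^{-p}\ge1$. The functions $F$ and $\hat F$ change by at most $2D/N$, since they are $1$-Lipschitz in each of $\omega$ and $\lambda$.

The rounded pair lies in a deterministic set of at most $CN^{p+1}$ points. Apply Lemma B.2 to those points that satisfy its hypothesis.

It remains to bound $\mathbb E\hat F-F$. By Lemma B.1(1) and (7), it is at most
$$C\,\mathbf 1_{p\notin\mathbb N}\,D\beta^{-p}m\min\{m,Sx\}\,x^{p-1}.$$
For $p\notin\mathbb N$, this is $C$ times the gap of the admissible tuple $(\min\{m,Sx\},m,x,1)$. By (8) it is at most $C\Delta$. ∎

### B.3 Underestimation

Fix $V$ with $\mathrm{sp}(V)\le2D$. For $0\le j\le\log_2S$, let $v_j$ be its $2^j$-th smallest entry. On $[v_0,v_0+2D]$, define
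$$\Phi(v)=\frac{(v-v_0)^2}{4D}+\sum_j\ \sum_{0\le k\le\log_2(2D)}(v-v_j-2^k)_+,\qquad\Psi(v)=v+2\tau\Phi(v),$$
where $\tau=C_1\ell^p\Delta$ and $C_1$ is a large constant. The function $\Phi$ is convex, nondecreasing and $\ell^2$-Lipschitz, with $\Phi(v_0)=0$. It does not depend on the row. We may assume $2\tau\ell^2\le1$, since otherwise the bound of Theorem 4.1 exceeds $H$.

**Lemma B.4.** *With high probability, $\hat\kappa(\Psi(V))\ge\Psi(\kappa(V))-C\tau$.*

*Proof.* **Step 1: reduction.** Let $\bar v=\kappa(V)$, let $\Phi'$ be the right derivative, and put
$$b=\Phi(V)-\Phi(\bar v)-\Phi'(\bar v)(V-\bar v),\qquad W=(1+2\tau\Phi'(\bar v))(V-\bar v)+\tau b .$$
Then $\Psi(V)=\Psi(\bar v)+W+\tau b$. We also have $b\ge(V-\bar v)^2/(4D)$ and $\tau b\le|V-\bar v|/2$. Moreover $W_i=w(V_i)$ for a function $w$ with slopes in $[1,2]$ and $w(\bar v)=0$.

Let $Q,\omega,\lambda,\alpha,Z$ be as in Lemma 3.1 for $\kappa(W)$. These objects are deterministic. Since $QV\ge\bar v$, we have $\kappa(W)\ge\tau\,Qb$. We will prove
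$$\hat\kappa(W+\tau b)\ge\kappa(W)-C\sqrt{xP(V-\bar v)^2}-C\ell\Delta-\tfrac\tau2(1+Qb).\tag{11}$$
This suffices. Indeed, (3) gives $P(V-\bar v)^2\le4D\,Qb+4mD^2$, so by (6) the square-root term is at most $\frac\tau2Qb+C\Delta$.

If $\Delta>G$, then (11) follows from $\hat\kappa(W+\tau b)\ge\hat PW-CG$, which holds by (5), and Bernstein's inequality. If $\Delta\le G$ and $\lambda=0$, then $\mathbb E\hat F=F$, and (11) follows from Lemmas 3.1 and B.2. Assume from now on that $\Delta\le G$ and $\lambda>0$.

For each $i$ with $\alpha_i>0$, take $z_i,t_i,\sigma_i,\alpha_i'$ from Lemma B.1. Put
$$\eta_i=\sqrt{x/t_i},\qquad e_i=p\lambda t_i^{p-1}\min\{P_i,x\}.$$
By Lemma B.1(2), $e_i$ bounds the downward bias of coordinate $i$. Lemma 3.1 and (7) give
$$\sum_iz_i=Z,\qquad\sum_iz_i^p\le\beta^p,\qquad\lambda\le4DZ\beta^{-p},\qquad\lambda t_i^{p-1}\le4D.\tag{12}$$
Call $i$ *coarse* if $\eta_i\min\{1,St_i/Z\}^{p-1}\ge\Delta$, and *fine* otherwise.

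**Step 2: coarse coordinates.** First consider those with $t_i=x$, if there are any. Let $z'=\min\{m,Sx\}$ and $Z'=\max\{Z,z'\}$. By (7), the tuple $(z',Z',x,1)$ satisfies (1). It satisfies (a) either because $z'=Z'$, or because $z'=Sx<Z$ and these coordinates are coarse. By (7) and (12), their errors $e_i$ sum to at most $C$ times its gap.

Split the other coarse coordinates into at most $\ell$ groups, within each of which $t_i=z_i$ varies by a factor of at most $2$. Consider a group with $k$ members and smallest value $t$. Put
$$\eta=\sqrt{x/t},\qquad Z'=\min\{Z,\beta^pt^{1-p}\},\qquad z'=\min\{Z',St\}.$$
Since $t\le\beta$, we have $Z'\ge\beta/2$. Since $z'/Z'\ge\min\{1,St/Z\}$, condition (a) holds. So $(z',Z',t,\eta)$ is admissible. By (12), $kt\le z'$ and $\lambda\le4DZ'\beta^{-p}$. The errors of the group sum to at most $C\lambda t^{p-1}kt\eta^2$, which is at most $C$ times the gap.

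By (8), it follows that
$$\sum_{i\text{ coarse}}e_i\le C\ell\Delta.\tag{13}$$

**Step 3: where the adversary puts its mass.** The added masses $((\omega-W_i)_+/\lambda)^{q-1}$ sum to $Z$ and are nonincreasing in $V_i$. Group the ranks dyadically. For some $j$, the state of rank $2^j$ then receives at least $Z/(2^j\ell)$. Hence
$$Q(V\le v_j)\ge Z/\ell,\qquad\omega-w(v_j)\ge\lambda\big(Z/(S\ell)\big)^{p-1}.\tag{14}$$
For $\alpha_i>0$, put $h_i=V_i-v_j$. Then
$$2h_i\ge\alpha_i+\omega-w(v_j)\ge\lambda\ell^{1-p}\max\{z_i,Z/S\}^{p-1}.$$

A fine coordinate with $t_i=x$ has $t_i<Z/S$, because $\eta_i=1\ge\Delta$. So every fine coordinate has $t_i\le\max\{z_i,Z/S\}$. The definition of fine now gives
$$\lambda t_i^{p-1}\eta_i\le2\ell^{p-1}\Delta\,h_i\quad(i\text{ fine}),\qquad\sum_{i\text{ fine}}t_i\le2Z.\tag{15}$$

**Step 4: fine coordinates.** Let $h_*=\max\{1,\bar v-v_j\}$. Call a fine coordinate *protected* if $h_i\ge4h_*$.

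For such a coordinate, $\Phi$ has a kink at $v_j+2^k>\bar v$ with $h_*<2^k\le2h_*$. Every summand of $\Phi$ contributes a nonnegative amount to $b$, so $b_i\ge h_i-2^k\ge h_i/2$. By (15) and Lemma B.1(3), for $C_1$ large,
$$\alpha_i'-\alpha_i\le\tau b_i\qquad(i\text{ protected}).\tag{16}$$

For the unprotected fine coordinates, use $e_i\le p(\lambda t_i^{p-1}\eta_i)t_i$. By (15), their errors sum to at most $16p\,\ell^{p-1}\Delta Zh_*$.

If $h_*>2$, then $\Phi$ has a kink at $v_j+2^k<\bar v$ with $2^k\ge h_*/2$. So $b\ge h_*/2$ on $\{V\le v_j\}$, and (14) gives $Zh_*\le2\ell\,Qb$. If $h_*\le2$, then $Zh_*\le2$. In both cases, for $C_1$ large,
$$\sum_{i\text{ fine, unprotected}}e_i\le\tfrac\tau2(1+Qb).\tag{17}$$

**Step 5: conclusion.** Let $\tilde\alpha_i=\alpha_i'$ for protected $i$, and $\tilde\alpha_i=\alpha_i$ otherwise. By (16), $W\le\omega+\tilde\alpha\le W+\tau b$. The negative coordinates of $\alpha$ are unchanged, so $R$ is unchanged. Monotonicity of $\hat\kappa$ and Lemma 3.1 give
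$$\hat\kappa(W+\tau b)-\kappa(W)\ge\hat F(\tilde\alpha,\lambda)-F(\alpha,\lambda).$$

Lemma B.2 applies to $\tilde\alpha$. Indeed, $\|\tilde\alpha\|_\infty\le5D$, and the sum in its hypothesis is at most $\sum_i\min\{P_i,z_i+4\sigma_i\}\le5Z+4m\le9m$. Moreover $\operatorname{Var}_P(\tilde\alpha)\le9P(V-\bar v)^2$.

To bound $\mathbb E\hat F(\tilde\alpha,\lambda)$ from below, use Lemma B.1(3) on the protected coordinates. By (12), their total loss is at most $CDSe^{-\ell/2}\le C\Delta$. On the others, use Lemma B.1(2) with (13) and (17). This proves (11). ∎

### B.4 Proof of Theorem 4.1

**Comparing $\hat V^*$ with $V^*$.** Apply Lemma B.4 to $V^*$ and to every row, which (4) allows. Fix $s$, let $a$ be greedy for $V^*$, and put $\bar v=\kappa(P_{s,a},V^*)$. Then $V^*(s)=r(s,a)+\gamma\bar v\le\bar v+1$. Since $\Phi(\bar v)\le2D\ell^2$,
$$\Phi(V^*(s))\le\Phi(\bar v)+\ell^2\le\gamma\Phi(\bar v)+3\ell^2.$$
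Therefore
$$\hat{\mathcal T}\Psi(V^*)(s)\ge r(s,a)+\gamma\Psi(\bar v)-C\tau\ge\Psi(V^*(s))-C\tau\ell^2.$$
Iterating $\hat{\mathcal T}$ and using $\Psi(V^*)\ge V^*$ gives
$$\hat V^*\ge V^*-C\ell^{p+2}H\Delta.\tag{18}$$

**Decoupling.** Fix $(s,a)$. For $u\in[0,H]$, let $V^{(u)}$ be the fixed point of $\hat{\mathcal T}$ after replacing $\hat\kappa_{s,a}(\cdot)$ by the constant $u$. It is independent of the samples at $(s,a)$ and is $H$-Lipschitz in $u$. It equals $\hat V^*$ at $u=\hat\kappa_{s,a}(\hat V^*)$.

Take a grid of mesh $1/(HN)$ in $[0,H]$. Conditionally on the other rows, apply Lemma B.3 to each $V^{(u)}$ on the grid with span at most $3D$. One of these is within $1/N$ of $\hat V^*$, so the conclusion of the lemma holds for $\hat V^*$. By (3) and (6), for every $Q\in\mathcal U(P_{s,a})$,
$$\hat\kappa_{s,a}(\hat V^*)\le Q\hat V^*+\frac\Delta{8D}\operatorname{Var}_Q(\hat V^*)+C\Delta.\tag{19}$$
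For $C_0$ large, a union bound shows that (18), and (19) for all $(s,a)$, hold with probability at least $1-\delta$.

**Comparing $V^{\hat\pi}$ with $\hat V^*$.** Let $M$ be the state transition matrix of $\hat\pi$ under its worst true kernel, and let $r^{\hat\pi}$ be its reward vector. Put
$$w=\hat V^*-\min\hat V^*,\qquad v=Mw^2-(Mw)^2,\qquad e=C\Delta+\epsilon_{\rm opt}.$$
We have $\hat V^*-\epsilon_{\rm opt}\le\hat V^{\hat\pi}\le\hat{\mathcal T}^{\hat\pi}\hat V^*$. The variance of a mixture is at least the average of the variances, so (19) gives
$$\hat V^*\le r^{\hat\pi}+\gamma M\hat V^*+\frac\Delta{8D}v+e.\tag{20}$$

Since $0\le w\le2D$, this implies $w^2-(Mw)^2\le4D(1+e)+v/2$. Hence $v\le2(M-I)w^2+8D(1+e)$. Also
$$(I-\gamma M)^{-1}(M-I)w^2=(1-\gamma)(I-\gamma M)^{-1}Mw^2-w^2\le4D^2.$$
So $(I-\gamma M)^{-1}v\le8DH(2+e)$. Now (20) yields $\hat V^*-V^{\hat\pi}\le2H\Delta+2He$. Together with (18), this proves the theorem. ∎

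## Appendix C: The Lower Bounds

### C.1 From one row to an RMDP

A *$(g,N)$-hard pair* consists of a set $\mathcal X$ of at least $S/2$ states, a vector $w\in[0,D/8]^S$ vanishing on $\mathcal X$, a number $\kappa_0$, and two priors $\mu_0,\mu_1$ on rows that are constant on $\mathcal X$. We require that:

* under $\mu_1$, $\ \kappa_0\le\kappa(P,w)\le\kappa_0+g/6\le1/2$;
* under $\mu_0$, $\ \kappa(P,w)\le\kappa_0-g$;
* the two marginal laws of $N$ samples from $P$ are within $\varsigma=1/60$ in total variation.

**Lemma C.1.** *Suppose that a $(g,N)$-hard pair exists. Then every algorithm making at most $\varsigma^2SAN/2$ calls has, on some instance, error at least $gH/112$ with probability greater than $1/4$.*

*Proof.* **The instance.** At each $s\in\mathcal X$, choose an action $a_s$ uniformly. Draw its row from $\mu_1$ and the other rows from $\mu_0$, all independently. All rewards at $s$ equal $1/2-\gamma\kappa_0$.

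At $s\notin\mathcal X$, every action has the same row $P_s$. It jumps to a uniform state of $\mathcal X$ with probability $\theta_s=\min\{1,1/(8w_s)\}$, and otherwise stays at $s$. The reward is $1/2+w_s-\gamma\kappa(P_s,w)$. It lies in $[1/2,7/8]$, because $(1-\theta_s-\beta)w_s\le\kappa(P_s,w)\le w_s$.

The vector $V^0=H/2+w$ satisfies $\mathcal TV^0\ge V^0$. Hence $V^*\ge V^0$.

**The cost of wrong actions.** For each row, choose a minimizer of $Qw$ that is constant on $\mathcal X$, which is possible by averaging. When $\theta_s=1$, choose the nominal row. Run a policy $\pi$ in this kernel from the uniform law on $\mathcal X$. At all times, the law of the state is constant on $\mathcal X$.

Let $O$ be the expected discounted time spent in $\mathcal X$. Let $O_1$ and $O_2$ be the expected discounted times spent outside $\mathcal X$ at states with $w_s\le1/8$ and $w_s>1/8$, respectively. States of the first kind lead to $\mathcal X$ in one step, so $\gamma O_1\le O$.

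The expected increments of $w$ on the three sets are at most $1/2$, $0$ and $-1/8$. Their discounted sum is nonnegative, because $w\ge0$ starts at $0$. So $O_2\le4O$, and therefore $O\ge H/7$.

Suppose that $\pi(a_s|s)$ averages at most $3/4$ over $\mathcal X$. Summing the Bellman residuals of $V^0$ along the chain shows that the average of $V^0-V^\pi$ over $\mathcal X$ is at least
$$\gamma O\,(g/4-g/8)\ge gH/112.$$

**Identifying the actions.** Fix $s\in\mathcal X$, and stop the algorithm if it asks for more than $\varsigma AN$ samples at $s$. Compare it with a null experiment in which all rows at $s$ come from $\mu_0$.

The null run is independent of $a_s$, and it samples at most $\varsigma A$ actions at $s$ more than $N$ times. Couple the first $N$ samples at $(s,a_s)$ optimally, and all other randomness identically. The two stopped runs then agree with probability at least $1-2\varsigma$. Hence
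$$\mathbb E\,\hat\pi(a_s|s)\le1/A+2\varsigma+\Pr(\text{stopped at }s).$$
By the budget, the last term averages at most $\varsigma$ over $\mathcal X$. So the average of $\hat\pi(a_s|s)$ has expectation at most $0.55$. By Markov's inequality, it is at most $3/4$ with probability greater than $1/4$. ∎

### C.2 The first term

For $Z\in[\beta/2,m]$, let $k_0(Z)=\lceil(Z/(8\beta))^q\rceil$. Then
$$k_0\le S/4,\qquad Z/8\le\beta k_0^{1/q}\le\min\{2Z,1/4\}.\tag{21}$$

**Lemma C.2.** *For $0<g\le c$, there is a $(g,N)$-hard pair with $N\ge cD(1+G)/g^2$.*

*Proof.* Take a set $J$ of $k_0=k_0(m)$ states. Let $\mathcal X$ be its complement, $S_0=S-k_0$ and $w=(D/8)\mathbf 1_J$. By Hölder's inequality, the adversary can move out of $J$ a net mass of at most
$$Y=\beta\,(k_0^{1-p}+S_0^{1-p})^{-1/p}\in[m/16,\ \min\{2m,1/4\}].$$
Uniform removal and uniform addition attain this amount.

Spread mass $Y+\rho$ uniformly on $J$, and the rest uniformly on $\mathcal X$. Then $\kappa(P,w)=D\rho/8$. Use $\rho=1/(4D)$ for $\mu_0$ and $\rho=1/(4D)+8g/D$ for $\mu_1$. The Kullback–Leibler divergence between the two rows is at most $C(g/D)^2/(m+1/D)$. Pinsker's inequality concludes the proof. ∎

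### C.3 The term $B(\Delta)$

Let $\psi(s)=s+((1-s)^p-1)/p$, which satisfies $\psi(s)\asymp s^2$ on $[0,1]$. For $u\in[-1,1]$, define
$$h(u)=\eta^{-2}\psi(\eta\max\{-u,0\})\ \text{ in case (a)},\qquad h(u)=(1+u)^p/p\ \text{ in case (b)}.$$

We use the following classical duality (Lepski et al., 1999; Wu and Yang, 2016). Let $E_L$ be the best uniform error in approximating a continuous function $h$ on $[-1,1]$ by polynomials of degree at most $L$. Then there are probability laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and with $\int h\,d\nu_1-\int h\,d\nu_0=2E_L$.

**Lemma C.3.** *In both cases, $E_L\ge cL^{-C}$, uniformly in $\eta\in(0,1]$.*

*Proof.* Let $d=\lceil p\rceil+2$ and $0<s\le1/d$. Take the $d$-th forward difference of $h$ with step $s$, starting at $-s$ in case (a) and at $-1$ in case (b).

In case (a), its absolute value is $h(-s)\ge cs^2$. In case (b), it is a constant times $s^p$, and the constant is nonzero because $h^{(d)}$ does not vanish on $(-1,1)$. Either way, it is at least $cs^{d-1}$.

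The best approximating polynomial is bounded by $C$. By Markov's inequality for polynomials, its $d$-th derivative is bounded by $CL^{2d}$. So $cs^{d-1}\le2^dE_L+CL^{2d}s^d$. Take $s$ to be a small multiple of $L^{-2d}$. ∎

Fix $L=\lceil C\log S\rceil$ with $C$ large, and let $\varrho=cL^{-C}\le1$ be this lower bound.

**Lemma C.4.** *If $B(\Delta)\ge C_2mD^2/(\varrho\Delta)^2$ for a large constant $C_2$, then there is a $(g,\lfloor B(\Delta)/2\rfloor)$-hard pair with $g\ge c\varrho\Delta$.*

*Proof.* Let $(z,Z,t,\eta)$ attain $B=B(\Delta)$, and fix a case, (a) or (b), that it satisfies. Put $T=t$ in case (a) and $T=2t$ in case (b).

Since $\Delta\le Dz\eta^2$ and $z\le m$, the hypothesis gives $z/t=Bz\eta^2\ge C_2$. So $k=\lfloor2^{-p-2}z/t\rfloor$ satisfies $k\asymp z/t$ and $k\le S/8$. The scale of the random fluctuations will be
$$\xi:=Dt\eta\sqrt k\le D\sqrt{m/B}\le\varrho\Delta/\sqrt{C_2}.\tag{22}$$

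**The rows.** Take disjoint sets $I,I',J$ of sizes $k,k,k_0(Z)$, and let $\mathcal X$ contain the other states. Pair each $i\in I$ with some $i'\in I'$. Draw the $u_i$ independently, all from $\nu_0$ or all from $\nu_1$, and write $\mathbb E_0,\mathbb E_1$ for the two expectations. Set
$$P_i=t(1+\eta u_i),\qquad P_{i'}=t(1-\eta u_i),\qquad P_j=t_0\quad(j\in J).$$
Spread the remaining mass uniformly on $\mathcal X$.

To define $t_0$, put
$$\zeta_i=\min\{P_i,T\},\qquad Y=\sum_{i\in I}\zeta_i+k_0t_0,\qquad\bar Y=\mathbb E_0Y,\qquad S_0=S-k-k_0.$$
Choose $t_0$ so that
$$k\,\mathbb E_0\zeta_i^p+k_0t_0^p+S_0^{1-p}\bar Y^p=\beta^p.\tag{23}$$
This is possible, because at $t_0=0$ the left side is at most $2k(2t)^p\le\beta^p/2$. From $k_0t_0^p\le\beta^p$ and (21), we get $k_0t_0\le1/4$, $Y\le3Z$ and $t_0^{p-1}\le8\beta^p/Z$. In particular, $P$ is a distribution.

**The values.** For a small constant $c_1$, let
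$$\lambda=\frac{c_1\Delta}{zt^{p-1}\eta^2}\le c_1DZ\beta^{-p},\qquad\omega=\lambda(\bar Y/S_0)^{p-1}.$$
Put $w=\omega+\lambda T^{p-1}$ on $I$, $w=\omega+\lambda t_0^{p-1}$ on $J$, and $w=0$ elsewhere.

Since $Z\le\beta S^{1/q}$, we have $(Z/S)^{p-1}\le\beta^p/Z$. Hence $\max w\le C\lambda\beta^p/Z\le D/8$. On $I$ we have $w\le C\bar w$, where
$$\bar w:=\lambda\big(t^{p-1}+(Z/S)^{p-1}\big)\le D.$$

**An upper bound on $\kappa$.** Form $Q^P$ from $P$ by removing $\zeta_i$ from each $i\in I$, emptying $J$, and adding $Y/S_0$ to each other state. Let $\Xi=\|Q^P-P\|_p^p$. If $\Xi>\beta^p$, shrink the displacement by the factor $\beta^p/\Xi$, which makes it feasible. Since $Y\max w\le C\lambda\beta^p$, we obtain
$$\kappa(P,w)\le Q^Pw+C\lambda|\Xi-\beta^p|\le Q^Pw+C\lambda\Big|\sum_{i\in I}(\zeta_i^p-\mathbb E_0\zeta_i^p)\Big|+C\bar w|Y-\bar Y|.\tag{24}$$
The second inequality uses (23). By independence, it follows that
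$$\mathbb E_0\kappa\le\mathbb E_0Q^Pw+C\xi.\tag{25}$$

We also claim that $\mathbb E_1\kappa\le1/4$. Note that $Q^Pw=\sum_{i\in I}w_i(P_i-T)_+$.

* In case (a), the right side of (24) is at most $C\bar wz\eta$. Since $Z/S\le tZ/z$, this is at most $Cc_1\Delta(Z/z)^{p-1}/\eta\le Cc_1$.
* In case (b), $Q^Pw=0$, and $\mathbb E_1Y=\bar Y$ because the first moments agree. So $\mathbb E_1\kappa\le C\lambda kt^p+C\xi\le Cc_1+C\xi$.

Choosing $c_1$ small, and then $C_2$ large, proves the claim.

**A lower bound on $\kappa$.** Let $\mathcal D(P)\le\kappa(P,w)$ be the dual objective of Lemma 3.1 at $(\omega,\lambda)$. The minimizer of the Lagrangian is $Q^P$ with $\bar Y/S_0$ added in place of $Y/S_0$. By (23),
$$\mathcal D(P)=Q^Pw+\omega(Y-\bar Y)+\frac\lambda p\sum_{i\in I}(\zeta_i^p-\mathbb E_0\zeta_i^p).$$
Hence $\mathbb E_0\mathcal D=\mathbb E_0Q^Pw$.

By the formula for $f$, $\mathcal D(P)$ also equals an affine function of $(u_i)$ plus $\lambda t^p\eta^2\sum_ih(u_i)$. The first moments agree, so
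$$\mathbb E_1\mathcal D-\mathbb E_0\mathcal D=2k\lambda t^p\eta^2E_L\ge c\varrho\Delta.$$
With (22) and (25), this gives $g_0:=\mathbb E_1\kappa-\mathbb E_0\kappa\ge c\varrho\Delta$ for $C_2$ large.

**Concentration.** By Lemma 3.1, $\kappa(\cdot,w)$ is $D$-Lipschitz in the $L_1$ norm. So changing one $u_i$ changes it by at most $CDt\eta$. By the Efron–Stein inequality, its variance is at most $C\xi^2$ under either prior.

For $C_2$ large, Chebyshev's inequality shows that $\kappa$ is within $g_0/24$ of its mean with probability at least $1-1/200$. Let $\mu_0,\mu_1$ be the priors conditioned on these events. The first two requirements of a hard pair then hold with $g=g_0/2$ and $\kappa_0=\mathbb E_1\kappa-g_0/24$.

**Indistinguishability.** Let $N=\lfloor B/2\rfloor$, so $2Nt\eta^2\le1$. Consider first the unconditioned priors. Reveal each sample up to exchanging $i$ and $i'$. The law of this information does not depend on $(u_i)$.

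Given this information, the pairs are independent. Pair $i$ produces $n_i$ signs, each with mean $\eta u_i$. Their density with respect to uniform signs is $\prod_l(1+\eta u_i\chi_l)$. By Parseval's identity and moment matching, the two mixtures for this pair are within total variation
$$\Big(\sum_{j>L}\binom{n_i}j\eta^{2j}\Big)^{1/2}.$$
Since $n_i$ is binomial with parameters $N$ and $2t$, we have $\mathbb E\binom{n_i}j\le(2Nt)^j/j!$. The total distance is therefore at most $k(\sum_{j>L}1/j!)^{1/2}\le1/200$. Conditioning adds at most $2/200$, and $3/200<1/60$. ∎

**Proof of Theorem 5.1.** Lemma C.2 with $g=c\varrho\Delta$ gives a hard pair with $N\ge cD(1+G)/(\varrho\Delta)^2$. If the hypothesis of Lemma C.4 fails, this is already at least $cN_\star(\Delta)$. Otherwise, one of the two lemmas gives $N\ge cN_\star(\Delta)$ with $g\ge c\varrho\Delta$. Apply Lemma C.1. ∎

### C.4 Proof of Proposition 4.2

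**The instance.** Take $J,k_0,S_0,Y,w$ from Lemma C.2, so $k_0\asymp K$. Let $t_0=Y/k_0\asymp m/K$ and $g=4\epsilon/H$, and fix a state $s_0\notin J$.

Each $j\in J$ has a deterministic self-loop $P_j$ and reward $1/2+w_j-\gamma\kappa(P_j,w)\in[1/2,3/4]$. Outside $J$, all actions lead to $s_0$ with reward $1/2$, with one exception. The pair $(s_0,1)$ has reward $1/2-g$, and its row $P$ puts mass $t_0$ on each state of $J$ and the rest on $s_0$.

Since $\kappa(P,w)=0$, we have $V^*=V^0:=H/2+w$. Against the policy that plays action $1$, the adversary can remove all the mass from $J$. The chain then visits $s_0$ at least every second step, so this policy loses at least $g/(1-\gamma^2)\ge2\epsilon$.

**The plug-in choice.** Only the row $P$ is random. A policy avoiding action $1$ at $s_0$ therefore has plug-in value $V^0$. If $\gamma\kappa(\hat P,w)>g$, then $V^0$ is not the plug-in optimal value. In that case no action other than $1$ is greedy at $s_0$, and every plug-in optimal policy plays action $1$.

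Choose $\lambda$ so that $\alpha=\lambda t_0^{p-1}$ and $\omega=\lambda(Y/S_0)^{p-1}$ sum to $D/8$. Then $\alpha\ge D/16$. The dual objective at $(\omega,\lambda)$ vanishes at $P$, so Lemma 3.1 gives
$$\kappa(\hat P,w)\ge\sum_{j\in J}\Big[\frac D8(\hat P_j-t_0)+\alpha t_0\,\psi\big((1-\hat P_j/t_0)_+\big)\Big].$$

For $N\ge CK/m$ we have $Nt_0\ge1$. The second and fourth moments of the binomial law then give $\mathbb E|\hat P_j-t_0|\ge c\sqrt{t_0/N}$. By $\psi(s)\ge cs^2$ and Jensen's inequality, the sum above has mean at least $cDK/N$.

Replacing one sample changes the sum by at most $CD/N$, and only if the old or the new sample lies in $J$. By Efron–Stein, its variance is at most $CD^2m/N$. For $N\le cK^2/m$, Chebyshev's inequality gives $\kappa(\hat P,w)\ge cDK/N$ with probability at least $3/4$. This exceeds $g/\gamma$ when $N\le cKHD/\epsilon$ with $c$ small enough. ∎
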